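# SUPERCONVERGENCE PROPERTIES OF ON-OFF CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear elliptic equation with Lipschitz leading coefficients and a box-constrained distributed control is considered in a convex plane domain of class $C^{1,1}$. On a quasi-uniform mesh of size $h$, every admissible control can be replaced by one that equals the lower or the upper bound on each cell, while the state changes by at most $ch^2\min\{r,|\ln h|\}$ in $L^r$, $1\le r\le\infty$. This is best possible for every $r$. A piecewise constant control on $N$ cells can be rounded in this way in $O(N\ln N)$ operations. Consequently, under its original assumptions, the post-processing of Meyer and Rösch keeps the order $h^2$ when its input has only one bit per triangle. For the discrete problem with two-valued controls, the gap to its convex relaxation is at most $ch^4$.

**Keywords:** Elliptic optimal control, control constraints, superconvergence, mixed-integer control, rounding, discrepancy.

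**AMS subject classification:** 49M25, 65N30, 90C11, 11K38

## 1. Introduction

We study piecewise constant controls for the problem of minimizing

$$J(u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2, \tag{1.1}$$

where the state solves

$$Ay+a_0y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

and the control belongs to

$$U_{ad}=\{u\in L^2(\Omega):a\le u\le b\text{ a.e.}\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$, $Ay=-\sum_{i,j}D_i(a_{ij}D_jy)$, $\nu>0$, and $a<b$.

Meyer and Rösch [18] showed that the piecewise constant discrete solution $u_h$, whose error is of order $h$, yields a control with error of order $h^2$ after projection of its adjoint state. This is also the order of Hinze's variational discretization [9]. For extensions to other schemes and problems, see [5, 14]. The key step in [18] is that the optimal control can be replaced by a piecewise constant one at the price of an error $h^2$ in the state.

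We ask how many different *values* such a control needs. A stability argument tolerates perturbations of size $h^2$, which corresponds to about $2\log_2(1/h)$ binary digits per triangle. We prove that one digit is enough. The values $a$ and $b$ reproduce the state of every admissible control with order $h^2$ in $L^2$.

The approximation of relaxed controls by two-valued ones is a basic tool of mixed-integer control. Sum-up rounding has order one for ordinary differential equations, see Sager, Bock, and Diehl [19]. Evolution equations are treated by Hante and Sager [8]. For elliptic equations, convergence along space-filling curves is due to Manns and Kirches [17]. Convergence rates are studied by Kirches, Manns, and Ulbrich [11] and, for randomized rounding, by Köhler, Kröger, and Kirches [12]. We know of no estimate in this literature that gives the elliptic state an order above one.

Higher orders are known in two neighbouring fields. Sigma-delta schemes attain them on Cartesian grids for inputs that keep a positive distance from both output values, see Daubechies and DeVore [4] and Krahmer and Veselovska [13]. This excludes active constraints. In potential theory, Lyubarskii and Malinnikova [16] approximate logarithmic potentials in the mean by matching moments, using equal point masses at freely chosen positions. In our problem the positions and the unequal masses are prescribed by the mesh, and each cell can be used only once.

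Our construction uses the elimination step of Beck and Fiala [1] and digit-by-digit rounding as in Lovász, Spencer, and Vesztergombi [15]. Repeating the elimination on all dyadic squares gives a bound $ch^2$ for each generation of squares, and so loses a logarithm. We avoid this loss by passing rounding errors to cells which have not yet been treated. This is the idea of error diffusion [6], applied here on all scales with a separate reserve of cells for each square.

Section 2 describes the setting and states the results. Section 3 provides the tools, including the rounding procedure. The upper estimates are proved in section 4. Two analytical examples in section 5 give the lower estimates.

## 2. Discretization and superconvergence results

Let $\Omega$ be a bounded convex domain of class $C^{1,1}$. After scaling we may assume $\Omega\subset(0,1)^2$. The matrix $(a_{ij})$ is symmetric, Lipschitz continuous, and uniformly positive definite. Further, $0\le a_0\in L^\infty(\Omega)$ and $y_d\in L^p(\Omega)$ for some $p>2$.

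We write $\mathcal L=A+a_0$ and denote the solution of (1.2) by $y(u)$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $(f,g)=\int_\Omega fg\,dx$. The open disc with centre $x$ and radius $t$ is $D(x,t)$.

**Lemma 2.1.** [7, Theorem 9.15 and Lemma 9.17] *For $1<q<\infty$, the operator $\mathcal L$ is an isomorphism from $W^{2,q}(\Omega)\cap W_0^{1,q}(\Omega)$ onto $L^q(\Omega)$.*

Let $T_h$, $0<h\le1/3$, be a partition of $\Omega$ into $N$ measurable cells. We assume that, for a fixed $\kappa>0$,

**(M)** every cell has diameter at most $h$ and contains a disc of radius $\kappa h$.

In particular, $\pi\kappa^2h^2\le|T|\le h^2$. The centroid of $T$ is denoted by $S_T$. Let $U_h$ be the space of functions which are constant on each cell, and put

$$U_h^{ad}=U_h\cap U_{ad},\qquad B_h=\{\omega\in U_h:\ \omega|_T\in\{a,b\}\text{ for all }T\in T_h\}.$$

We call the elements of $B_h$ *on-off controls*. Unless stated otherwise, positive constants $c$ depend only on $\Omega$, $\mathcal L$, and $\kappa$.

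**Theorem 2.2.** *Let (M) hold. For every $u\in U_{ad}$ there is $\omega_h\in B_h$ such that*

$$\|y(u)-y(\omega_h)\|_r\le c\,(b-a)\,h^2\min\{r,|\ln h|\}\qquad\text{for all }1\le r\le\infty \tag{2.1}$$

*and $|\int_\Omega(u-\omega_h)\,dx|\le c(b-a)h^2$. The control $\omega_h$ does not depend on $\mathcal L$.*

*If $u\in U_h^{ad}$, then $\omega_h$ can be computed from the values of $u$ and the areas and centroids of the cells in $O(N\ln N)$ arithmetic operations. In this case $\omega_h=u$ on every cell where $u\in\{a,b\}$.*

For $u\in U_h^{ad}$, we call this control the *rounding* of $u$. No regularity of $u$ or of its active sets is required. The next result shows that no other choice of on-off controls has a better order.

**Theorem 2.3.** *Let (M) hold.*

*(i) There is $h_0>0$ such that for $h\le h_0$ and $1\le r\le\infty$ some constant control $u\in U_{ad}$ satisfies*

$$\min_{\omega\in B_h}\|y(u)-y(\omega)\|_r\ge c\,(b-a)\,h^2\min\{r,|\ln h|\}.$$

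*(ii) Every fixed $u\in U_{ad}$ satisfies*

$$\liminf_{h\to0}\ h^{-2}\min_{\omega\in B_h}\|y(u)-y(\omega)\|_2\ge c\,\|\min\{u-a,b-u\}\|_2 .$$

For the applications we use the finite element setting of [18].

**(FE)** The cells come from a shape-regular, quasi-uniform triangulation of a convex polygon $\Omega_h$ whose boundary vertices lie on $\Gamma$. Each boundary edge is replaced by the corresponding arc of $\Gamma$.

These are the conditions (A1) and (A2) of [18]. They imply (M), with $h$ the largest cell diameter. Let $V_h$ consist of the continuous piecewise linear functions that vanish outside $\Omega_h$, and let $y_h(g)\in V_h$ be the Galerkin approximation of $y(g)$. The discrete adjoint state is $p_h(u)=y_h(y_h(u)-y_d)$.

Replacing $y$ by $y_h$ in (1.1) defines $J_h$. We denote by $\bar u$ the minimizer of $J$ on $U_{ad}$, by $u_h$ the minimizer of $J_h$ on $U_h^{ad}$, and by $\Pi_{[a,b]}$ the pointwise projection onto $[a,b]$. The structural assumption of [18] reads as follows.

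**(A3)** The triangles on which $\bar u$ is not of class $W^{2,p}$ have total area $O(h)$.

Under (FE), $c$ may also depend on the regularity constants of the triangulation. Constants $C$ may depend in addition on $a$, $b$, $\nu$, $y_d$, and, where it is assumed, on the constant in (A3).

**Lemma 2.4.** [18, Lemma 3.1, proof of Lemma 3.3, and Theorem 2.4] *Under (FE),*

$$\|y(g)-y_h(g)\|_2\le ch^2\|g\|_2\quad(g\in L^2(\Omega)),\qquad\|y_h(g)\|_\infty\le c\|g\|_2\quad(g\in V_h). \tag{2.2}$$

*If (A3) holds too, then $\tilde u=\Pi_{[a,b]}(-p_h(u_h)/\nu)$ satisfies $\|\bar u-\tilde u\|_2\le Ch^2$.*

**Theorem 2.5.** *Assume (FE). Let $\omega_h$ be the rounding of $u_h$, and put $\tilde\omega=\Pi_{[a,b]}(-p_h(\omega_h)/\nu)$. Then*

$$\|\tilde u-\tilde\omega\|_\infty\le c\,\nu^{-1}(b-a)h^2 .$$

*If (A3) holds too, then $\|\bar u-\tilde\omega\|_2\le Ch^2$.*

Unless $\bar u$ is two-valued, $\omega_h$ does not converge to $\bar u$ in $L^2(\Omega)$. The post-processing then raises the order from zero to two.

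Finally, suppose that only the values $a$ and $b$ are allowed in the control problem itself. Let $B$ be the set of all measurable functions with these values. On $B$ we have $u^2=(a+b)u-ab$, so that $J_h$ agrees there with the convex functional

$$I_h(u)=\frac12\|y_h(u)-y_d\|_2^2+\frac\nu2\int_\Omega\big((a+b)u-ab\big)\,dx.$$

**Theorem 2.6.** *Assume (FE), and allow $\nu\ge0$. Let $v_h$ minimize $I_h$ on $U_h^{ad}$, and let $\omega_h$ be its rounding. Then*

$$I_h(v_h)\le\min_{B_h}J_h\le J_h(\omega_h)\le I_h(v_h)+c(b-a)^2h^4, \tag{2.3}$$

$$0\le J(\omega_h)-\inf_BJ\le Ch^2. \tag{2.4}$$

## 3. Auxiliary results

Throughout this section we assume (M) and take $a=0$, $b=1$.

We first introduce a measure of the rounding error that does not involve $\mathcal L$. Let $\mathcal F$ be the set of all $f\in W^{2,3/2}(\Omega)$ for which there are $x_0\in\Omega$ and $0<R\le1$ such that, with $\rho(x)=R+|x-x_0|$,

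$$|f|\le(R/\rho)^{1/3},\qquad\|\nabla f\|_1\le1,\qquad\|\rho D^2f\|_{3/2}\le R^{1/3}. \tag{3.1}$$

These conditions are modelled on the molecules of Hardy space theory [3]. For bounded $\sigma$, put

$$\|\sigma\|_*=\sup_{f\in\mathcal F}|(\sigma,f)|.$$

Direct integration and Hölder's inequality give

$$\|\rho^{-1}\|_{L^3(\mathbb R^2)}\le cR^{-1/3},\qquad\|f\|_{W^{2,1}(\Omega)}\le c\quad(f\in\mathcal F). \tag{3.2}$$

Taking $R=1$ in (3.1), we also see that

$$|(\sigma,f)|\le c\|\sigma\|_*\|f\|_{W^{2,3/2}(\Omega)}\qquad\text{for all }f\in W^{2,3/2}(\Omega). \tag{3.3}$$

**Lemma 3.1.** *For $\sigma\in L^\infty(\Omega)$ and $1\le r<\infty$, we have $\|y(\sigma)\|_r\le c\,r\,\|\sigma\|_*$.*

*Proof.* Let $Q\subset\Omega$ be a square with centre $x_0$ and side $R$. Let $\psi$ be supported in $Q$, with $|\psi|\le R^{-2}$ and $\int\psi\,dx=0$. We claim that $f=y(\psi)$ belongs to $c\mathcal F$.

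By Lemma 2.1 and the embedding $W^{2,12/7}\subset C^{0,5/6}$, every $\varphi\in L^{12/7}(\Omega)$ satisfies

$$|(f,\varphi)|=|(\psi,y(\varphi)-y(\varphi)(x_0))|\le cR^{5/6}\|\varphi\|_{12/7}.$$

Hence $\|f\|_{12/5}\le cR^{5/6}$. Lemma 2.1 also gives

$$\|f\|_{W^{2,12/11}}\le cR^{-1/6},\qquad\|f\|_{W^{2,3/2}}\le cR^{-2/3}. \tag{3.4}$$

Since $\frac12(\frac5{12}+\frac{11}{12})=\frac23$, the Gagliardo–Nirenberg inequality yields

$$\|f\|_{W^{1,3/2}}\le c\|f\|_{12/5}^{1/2}\|f\|_{W^{2,12/11}}^{1/2}\le cR^{1/3}. \tag{3.5}$$

For $\xi=(x-x_0)_i$, $i=1,2$, the function $\xi f$ vanishes on $\Gamma$, and

$$\mathcal L(\xi f)=\xi\psi-2\sum_ja_{ij}D_jf-\sum_j(D_ja_{ij})f.$$

The right-hand side is bounded by $cR^{1/3}$ in $L^{3/2}$. Therefore $\|\xi f\|_{W^{2,3/2}}\le cR^{1/3}$. Together with (3.4) and (3.5), this proves the last two conditions in (3.1) up to a constant.

For the first condition we use $W^{2,3/2}\subset C^{0,2/3}$. As $\xi f$ vanishes at $x_0$, we get $|f(x)|\le c(R/|x-x_0|)^{1/3}$. The mean of $|f|$ over $Q$ is at most $R^{-5/6}\|f\|_{12/5}\le c$. By (3.4), the oscillation of $f$ on $\Omega\cap D(x_0,R)$ is at most $c$. Thus $|f|\le c$ on that set, and the claim follows.

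Now put $z=y(\sigma)$ and let $z_Q$ be its mean over $Q$. On $Q$, let $\psi$ be $\frac12R^{-2}\operatorname{sign}(z-z_Q)$ minus the mean of this function. Then

$$\frac1{2|Q|}\int_Q|z-z_Q|\,dx=(z,\psi)=(\sigma,y(\psi))\le c\|\sigma\|_*.$$

So the BMO seminorm of $z$ in $\Omega$ is at most $c\|\sigma\|_*$. By Jones's theorem [10], a BMO function on a bounded Lipschitz domain extends to $\mathbb R^2$ with comparable seminorm. The John–Nirenberg inequality then gives $\|z-z_\Omega\|_r\le cr\|\sigma\|_*$. Finally, $|z_\Omega|=|\Omega|^{-1}|(\sigma,y(1))|\le c\|\sigma\|_*$ by (3.3). $\square$

The next lemma reduces general controls to piecewise constant ones.

**Lemma 3.2.** *For every $u\in U_{ad}$ there is $v\in U_h^{ad}$ with $\|u-v\|_*\le ch^2$.*

*Proof.* For $f\in W^{2,1}(\Omega)$, put $m_T=\min\{\int_Tf^+dx,\int_Tf^-dx\}$. We first show that

$$\sum_Tm_T\le c_0h^2\|f\|_{W^{2,1}(\Omega)}. \tag{3.6}$$

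Extend $f$ boundedly to $W^{2,1}(\mathbb R^2)$, see [20, Chapter VI]. Let $g(x)$ and $\hat g(x)$ be the means of $f$ and $|f|$ over $D(x,2h)$. By Taylor's formula and the symmetry of the disc,

$$\int_{\mathbb R^2}(\hat g-|g|)\,dx=\int_{\mathbb R^2}(|f|-|g|)\,dx\le\|f-g\|_{L^1(\mathbb R^2)}\le ch^2\|D^2f\|_{L^1(\mathbb R^2)}.$$

On the other hand,

$$\hat g(x)-|g(x)|=\frac1{2\pi h^2}\min\Big\{\int_{D(x,2h)}f^+,\int_{D(x,2h)}f^-\Big\}\ge\frac1{2\pi h^2}\sum_{T\subset D(x,2h)}m_T.$$

A cell $T$ occurs in this sum whenever $x\in D(S_T,h)$. Integration in $x$ proves (3.6).

Suppose that the compact convex set $u-U_h^{ad}$ does not meet the closed ball of radius $c_0h^2$ about zero in $W^{2,1}(\Omega)^*$. Separation in the weak-$*$ topology gives $f\in W^{2,1}(\Omega)$ with

$$(u-v,f)>c_0h^2\|f\|_{W^{2,1}(\Omega)}\qquad\text{for all }v\in U_h^{ad}.$$

Choose $v=1$ on the cells with $\int_Tf\,dx>0$ and $v=0$ on the others. Then

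$$(u-v,f)\le\sum_T\Big(\int_Tf^+dx-\Big(\int_Tf\,dx\Big)^+\Big)=\sum_Tm_T,$$

which contradicts (3.6). Hence the two sets meet, and (3.2) completes the proof. $\square$

For the rest of this section we fix an arbitrary set of cells $E\subset T_h$. Our aim is to give these cells signs that cancel as well as possible.

By a *square of generation* $k\ge0$ we mean a set $P=2^{-k}([i,i+1)\times[j,j+1))$ with $i,j\in\mathbb Z$. Its side is $d_P=2^{-k}$, and its right neighbour is $P^+=P+(d_P,0)$. The closed concentric square with side $td_P$ is denoted by $tP$.

Let $E(P)$ be the set of cells of $E$ with centroid in $P$. We call $P$ *occupied* if $E(P)\ne\emptyset$. Let $n$ be the smallest integer with $\kappa^24^{n-3}\ge3$. We call $P$ *full* if all its subsquares of side $2^{-n-1}d_P$ are occupied. Finally, we number the cells of $E$ in any way, so that every occupied square has a *first* cell.

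**Lemma 3.3.** *To every full square $Q$ one can assign a set $\operatorname{Res}(Q)\subset E(Q)$ of $4^n$ cells, its reserve, with the following properties.*

*(i) Different squares, of the same or of different generations, have disjoint reserves.*

*(ii) A cell of $\operatorname{Res}(Q)$ is the first cell of every square of side at most $2^{-n-1}d_Q$ that contains its centroid.*

*(iii) Let $Q=P^+$ be full. Let $e\in U_h$, $|e|\le1$, be supported on at most three cells of $E(P)$. Then there is $v\in U_h$, $|v|\le1$, supported on $\operatorname{Res}(Q)$, such that $(e+v,\ell)=0$ for all affine functions $\ell$. For $e=0$ one can take $v=0$.*

*Proof.* Let $Q'\subset Q$ have side $2^{-n}d_Q$. Its four children are occupied. Among their four first cells, let $T(Q')$ be the one with the largest number. We define $\operatorname{Res}(Q)$ as the set of all these cells $T(Q')$.

The cell $T(Q')$ is first in a child of $Q'$, and hence in all smaller squares containing its centroid. This is (ii). It is not first in $Q'$. Thus $Q'$ is the smallest square which contains its centroid and in which it is not first. So the cell determines $Q'$, and therefore $Q$. This proves (i).

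For affine $\ell$, let $M_\ell=\max_{\overline Q}|\ell|$. The maximum is attained at a corner. On the subsquare of side $d_Q/4$ at this corner, we have $|\ell|\ge M_\ell/2$. This subsquare contains $4^{n-2}$ centroids of the reserve. Consequently,

$$\sum_{T\in\operatorname{Res}(Q)}|T|\,\ell(S_T)^2\ge\pi\kappa^2h^24^{n-3}M_\ell^2\ge9h^2M_\ell^2.$$

There is therefore a unique affine function $\lambda$ with

$$\sum_{T\in\operatorname{Res}(Q)}|T|\,\lambda(S_T)\ell(S_T)=-(e,\ell)\qquad\text{for all affine }\ell.$$

On $P$ we have $|\lambda|\le3M_\lambda$. The choice $\ell=\lambda$ gives $9h^2M_\lambda^2\le3h^2\cdot3M_\lambda$, so that $M_\lambda\le1$. Put $v|_T=\lambda(S_T)$ on the reserve. Since $\int_T\ell\,dx=|T|\ell(S_T)$, assertion (iii) follows. $\square$

**The signing procedure.** Define $K$ by $h\le2^{-K}<2h$, and start with $s=0\in U_h$. Visit the occupied squares of generations $0,\dots,K$ in increasing order of the abscissa of their right edge. In a tie, smaller squares come first.

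Each visited square $P$ receives a list $\Lambda(P)\subset E(P)$. In generation $K$ this list is $E(P)$. Otherwise it is the union of the lists handed up by the children of $P$. The visit has two steps.

1. As long as four cells of $\Lambda(P)$ satisfy $|s|<1$, take a nonzero function in $U_h$ which is supported on these four cells and is orthogonal to the affine functions. It exists because there are only three conditions. Add to $s$ the largest positive multiple of it that preserves $|s|\le1$. At least one more cell then has the value $\pm1$. At the end, keep only the cells with $|s|<1$. There are at most three.

2. If $P^+$ is not full, hand the kept cells up to the parent of $P$. If $P^+$ is full, round their values to a nearest element of $\{-1,1\}$ and call this change $e$. Then add to $s$ the function $v$ of Lemma 3.3(iii), and hand up the empty list.

The last square visited is $[0,1)^2$, whose right neighbour is not occupied. The cells handed up by it are rounded to a nearest sign without compensation. We denote this final change by $\sigma^0$, and the total change of $s$ during the visit of $P$ by $\sigma_P$.

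**Lemma 3.4.** *The procedure preserves $|s|\le1$. It ends with $s=\pm1$ on the cells of $E$ and $s=0$ elsewhere, and*

$$s=\sigma^0+\sum_P\sigma_P,\qquad\|\sigma^0\|_1\le3h^2.$$

*Moreover, the following statements hold.*

*(i) Each $\sigma_P$ is orthogonal to the affine functions and satisfies $|\sigma_P|\le2$. It is supported on at most $c$ cells, all contained in $5P$.*

*(ii) For the squares with $\sigma_P\ne0$ there are sets $H_P\subset5P$ such that $|P|\le c|H_P|$ and $\sum_P\chi_{H_P}\le c$ in $\mathbb R^2$.*

*(iii) If a family $\mathcal G$ of visited squares contains all ancestors of its members, then $|\sum_{P\in\mathcal G}\sigma_P|\le3$.*

*(iv) For every visited square $Q$, at most $c$ cells of $E(Q)$ are changed during visits of squares $P$ with $d_P\ge d_Q$.*

*Proof.* Children are visited before their parent, so the lists are well defined.

Consider a cell of $\operatorname{Res}(P^+)$ at the time when $P$ is visited. Every square containing its centroid has its right edge strictly to the right of that of $P$. Hence the cell has not yet been in a list. By Lemma 3.3(i), it has not been used as a reserve either. Its value is therefore still zero, and step 2 preserves $|s|\le1$.

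Thus each cell of $E$ has the following history. It is changed at most once as a reserve, by at most $1$. Afterwards it enters the list of its square of generation $K$ and moves up through the lists of successive ancestors. It leaves with the value $\pm1$ and is never changed again. This proves the opening assertions.

(i) A list of generation $K$ has at most $c$ cells by (M). Every other list has at most twelve, and a reserve has $4^n$. The centroids of the changed cells lie in $P\cup P^+$, and $h\le d_P$. Both steps preserve the affine moments of $s$.

(ii) In generation $K$, put $H_P=P$. These sets are disjoint.

If $P$ belongs to an earlier generation and $\sigma_P\neq0$, then some child has handed up a nonempty list. The right neighbour of this child is not full. Hence $P\cup P^+$ contains an unoccupied square of side $2^{-n-2}d_P$. Let $H_P$ be the concentric square with half this side, so that $|H_P|=4^{-n-3}|P|$.

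Let $X$ be the set of centroids of the cells of $E$. Since $P$ is occupied,

$$2^{-n-4}d_P\le\operatorname{dist}(x,X)\le3d_P\qquad\text{for }x\in H_P.$$

For a given $x$, this leaves at most $n+6$ generations. In each generation, $x\in P\cup P^+$ holds for only two squares $P$.

(iii) Fix a cell. Among the squares through whose lists it passes, those in $\mathcal G$ form a final segment. The corresponding changes telescope to a difference of two numbers in $[-1,1]$. The change as a reserve contributes at most $1$.

(iv) Let $T\in E(Q)$ be changed at $P$, where $d_P\ge d_Q$. If $T\in\Lambda(P)$, then $Q\subset P$ and $T\in\Lambda(Q)$. There are at most $c$ such cells. Otherwise $T\in\operatorname{Res}(P^+)$. By Lemma 3.3(ii), $T$ is then the first cell of one of the $4^{n+1}$ subsquares of $Q$ of side $2^{-n-1}d_Q$. $\square$

## 4. Superconvergence properties

The central estimate is uniform with respect to the set $E$.

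**Lemma 4.1.** *Let (M) hold. For every $E\subset T_h$, the result of the signing procedure satisfies $\|s\|_*\le ch^2$.*

*Proof.* Take $f\in\mathcal F$, with $x_0$, $R$, and $\rho$ as in (3.1). Since $|f|\le1$, we have $|(\sigma^0,f)|\le3h^2$. We call a visited square $P$ *small* if $\rho\ge d_P$ on $5P$, and *large* otherwise.

*Small squares.* The set $\Omega\cap5P$ is convex. For $x\in P\cap\Omega$ it contains $x+d_P(\Omega-x)$, and hence a disc of radius $cd_P$. The maximum norm estimate for averaged Taylor polynomials [2, Proposition 4.3.2] includes the case of $W^{2,1}$ in two dimensions. It gives

$$\inf_{\ell\text{ affine}}\|f-\ell\|_{L^\infty(\Omega\cap5P)}\le c\int_{\Omega\cap5P}|D^2f|\,dx.$$

By Lemma 3.4(i),

$$|(\sigma_P,f)|\le ch^2\int_{\Omega\cap5P}|D^2f|\,dx. \tag{4.1}$$

Extend $g=\rho|D^2f|$ by zero, and let $Mg$ be its uncentred Hardy–Littlewood maximal function with respect to squares. The function $\rho$ has Lipschitz constant one, so $\max_{5P}\rho\le9\min_{5P}\rho$ for small $P$. If $\sigma_P\ne0$, it follows that

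$$\int_{\Omega\cap5P}|D^2f|\,dx\le c|P|\inf_{H_P}\frac{Mg}{\rho}\le c\int_{H_P}\frac{Mg}{\rho}\,dx.$$

We sum over $P$ and use Lemma 3.4(ii), the maximal theorem in $L^{3/2}$ [20, Chapter I], (3.1), and (3.2). This gives

$$\sum_{P\text{ small}}|(\sigma_P,f)|\le ch^2\|\rho^{-1}\|_{L^3(\mathbb R^2)}\|g\|_{3/2}\le ch^2. \tag{4.2}$$

*Large squares.* All ancestors of a large square are large. By Lemma 3.4(iii), the function $\tau=\sum_{P\text{ large}}\sigma_P$ satisfies $|\tau|\le3$.

Put $R'=\max\{R,h\}$. A large square has $d_P\ge R'$ and $x_0\in7P$. In particular, each generation contains at most $64$ large squares. For $j\ge0$, let $N_j$ be the number of cells with $\tau\ne0$ and $|S_T-x_0|\le2^jR'$. We claim that

$$N_j\le c(j+1). \tag{4.3}$$

The large squares with $d_P\le2^jR'$ belong to at most $j+1$ generations. By Lemma 3.4(i), they change at most $c(j+1)$ cells. If there are visited squares with $d_P>2^jR'$, let $d$ be the smallest of their sides. The closed disc of radius $2^jR'$ about $x_0$ meets at most nine squares of side $d$. By Lemma 3.4(iv), at most $c$ cells with centroid in this disc are changed at squares with $d_P\ge d$. This proves (4.3).

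If $|S_T-x_0|>2^{j-1}R'$, then every $x\in T$ satisfies

$$\frac R{\rho(x)}\le\frac{R'}{R'+|x-x_0|}\le2^{1-j}.$$

The first condition in (3.1) therefore yields

$$|(\tau,f)|\le3h^2\sum_{j\ge0}N_j2^{(1-j)/3}\le ch^2.$$

Together with (4.2), this proves the lemma. $\square$

*Proof of Theorem 2.2.* By linearity, we may take $a=0$ and $b=1$. If $u\in U_h^{ad}$, put $v=u$. Otherwise take $v$ from Lemma 3.2. Let $k$ be the smallest integer with $2^{-k}\le h^2$, and put $v^k=2^{-k}\lfloor2^kv\rfloor$. Then $\|v-v^k\|_*\le h^2$.

Suppose that $j\ge1$ and that $v^j\in U_h$ has values in $2^{-j}\mathbb Z\cap[0,1]$. Apply the signing procedure to the cells on which $2^jv^j$ is odd, and call the result $s^j$. Then

$$v^{j-1}=v^j+2^{-j}s^j$$

has values in $2^{1-j}\mathbb Z\cap[0,1]$. We arrive at $\omega_h=v^0\in B_h$. Cells with $v\in\{0,1\}$ are never changed. By Lemmas 3.2 and 4.1,

$$\|u-\omega_h\|_*\le ch^2+\sum_{j=1}^k2^{-j}\|s^j\|_*\le ch^2. \tag{4.4}$$

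The estimate for the integral follows from (3.3) with $f=1$. For $z=y(u-\omega_h)$, Lemma 3.1 gives $\|z\|_r\le crh^2$ for all finite $r$.

Since $|u-\omega_h|\le1$, Lemma 2.1 shows that $z$ has Lipschitz constant at most $c$. For $x\in\Omega$, the set $\Omega\cap D(x,h^2)$ has area at least $ch^4$. Averaging over it, we find

$$|z(x)|\le ch^2+ch^{-4/r}\|z\|_r.$$

The choice $r=|\ln h|$ gives $\|z\|_\infty\le ch^2|\ln h|$. This completes the proof of (2.1).

It remains to count operations. The unit square contains $O(N)$ squares of generations at most $K+n+1$. Their first cells are found by passing from children to parents. After that, each reserve and each visit costs a bounded number of operations. One run of the signing procedure thus costs $O(N)$, and there are $k=O(\ln N)$ runs. $\square$

Under (FE), we can combine (2.1) and (2.2). For every $v\in U_h^{ad}$ and its rounding $\omega_h$, this gives

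$$\|y_h(v-\omega_h)\|_2\le\|y(v-\omega_h)\|_2+ch^2\|v-\omega_h\|_2\le c(b-a)h^2. \tag{4.5}$$

*Proof of Theorem 2.5.* We have $p_h(u_h)-p_h(\omega_h)=y_h(y_h(u_h-\omega_h))$. By (2.2) and (4.5), the maximum norm of this function is at most $c(b-a)h^2$. The first assertion follows because $\Pi_{[a,b]}$ does not increase distances. The second follows from Lemma 2.4 and the triangle inequality. $\square$

*Proof of Theorem 2.6.* Only the last inequality in (2.3) needs an argument. Since $I_h$ is quadratic,

$$J_h(\omega_h)=I_h(\omega_h)=I_h(v_h)+I_h'(v_h)(\omega_h-v_h)+\tfrac12\|y_h(\omega_h-v_h)\|_2^2.$$

On a cell $T$ with $a<v_h<b$, optimality gives $I_h'(v_h)\chi_T=0$. On all other cells, $\omega_h=v_h$. So the linear term vanishes, and (4.5) proves (2.3).

Next, let $u\in B$, and let $\omega\in B_h$ be the control given for it by Theorem 2.2. Both controls are two-valued, so

$$\|\omega\|_2^2-\|u\|_2^2=(a+b)\int_\Omega(\omega-u)\,dx.$$

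Hence $|J(\omega)-J(u)|\le Ch^2$. Moreover, $|J-J_h|\le Ch^2$ on $U_{ad}$ by (2.2). Using (2.3), we obtain

$$J(\omega_h)\le J_h(\omega_h)+Ch^2\le J_h(\omega)+Ch^2\le J(u)+Ch^2.$$

The constants do not depend on $u$. Since $\omega_h\in B$, this proves (2.4). $\square$

Mesh regularity is not needed for the existence of a good on-off control.

**Corollary 4.2.** *Let $T_h$ be any finite measurable partition of $\Omega$ into cells of diameter at most $h\le1/30$. For every $u\in U_{ad}$ there is $\omega_h\in B_h$ satisfying (2.1), with $c$ depending only on $\Omega$ and $\mathcal L$.*

*Proof.* Choose a maximal set $Z\subset\Omega$ of points with mutual distances at least $4h$. Pick a point in each cell, and assign the cell to an element of $Z$ nearest to that point. The union of the cells assigned to $z$ contains $\Omega\cap D(z,h)$ and lies in $D(z,5h)$. By convexity, these unions satisfy (M) with mesh size $10h$ and with $\kappa$ depending only on $\Omega$. Apply Theorem 2.2 to them. $\square$

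Mixed-integer problems often require the choice of exactly one of several modes on each cell. This case is covered as well.

**Corollary 4.3.** *Let (M) hold, and let $\alpha_1,\dots,\alpha_m\in U_h$ be nonnegative with sum one. There are $\omega_1,\dots,\omega_m\in U_h$ with values in $\{0,1\}$ and sum one such that*

$$\|y(\alpha_i)-y(\omega_i)\|_r\le c\,m\,h^2\min\{r,|\ln h|\},\qquad1\le i\le m,\quad1\le r\le\infty.$$

*Proof.* Truncate the first $m-1$ functions as in the proof of Theorem 2.2, and adjust the last one so that the sum remains one. At digit $j$, each cell has an even number of components that are odd multiples of $2^{-j}$. Arrange them in pairs.

For each $i<i'$, sign the set of cells on which $i$ and $i'$ are paired. Add $2^{-j}s$ to component $i$ and subtract it from component $i'$. This preserves nonnegativity and the sum. Each component then satisfies (4.4) with $cm$ in place of $c$, and we conclude as before. $\square$

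## 5. Examples

The following two examples prove Theorem 2.3.

**Example 1.** We take a constant control close to the lower bound. Again let $a=0$ and $b=1$, and fix a disc $D(z,4\varepsilon)\subset\Omega$. The Green function $G$ of $\mathcal L$ is nonnegative and satisfies the classical estimate

$$G(x',x)\ge c_1\ln\frac1{|x-x'|}-c_2\qquad\text{for }x,x'\in D(z,2\varepsilon). \tag{5.1}$$

To verify it, let $\Phi$ be the logarithmic fundamental solution, with pole $x'$, of the operator $A$ with coefficients frozen at $x'$. Fix $\eta\in C_c^\infty(\Omega)$ with $\eta=1$ on $D(z,3\varepsilon)$. Since the $a_{ij}$ are Lipschitz continuous, $\mathcal L(\eta\Phi)=\delta_{x'}+g$ with $|g(x)|\le c/|x-x'|$. Thus $G(x',\cdot)=\eta\Phi-y(g)$ and $\|y(g)\|_\infty\le c\|g\|_{3/2}\le c$. This gives (5.1).

Choose $0<h_0\le\min\{\varepsilon/2,1/3\}$ so small that

$$c_1\ln\frac1{2t}-c_2\ge\frac{c_1}2\ln\frac1t\qquad\text{for }0<t\le h_0.$$

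For $h\le h_0$, put

$$\gamma=\min\{r,|\ln h|\},\qquad t=\min\{h_0,e^{-\gamma}\},\qquad u\equiv\theta h^2\gamma,$$

where $0<\theta\le1$ is fixed below. Then $u\in U_{ad}$ and $h\le t$. Let $\omega\in B_h$.

Suppose first that $\omega=1$ on a cell $T$ which contains a point $x_1\in D(z,\varepsilon)$. For $x'\in D(x_1,t)$, estimate (5.1) gives

$$y(\omega)(x')\ge\int_TG(x',x)\,dx\ge ch^2\gamma.$$

Since $t^{2/r}\ge\min\{h_0^2,e^{-2}\}$, it follows that $\|y(\omega)\|_r\ge c_3h^2\gamma$, with $c_3$ independent of $r$, $h$, and $\theta$. We fix $\theta$ so that $\theta\|y(1)\|_\infty\le c_3/2$. Then

$$\|y(u)-y(\omega)\|_r\ge\tfrac12c_3h^2\gamma.$$

Otherwise $\omega=0$ on $D(z,\varepsilon)$. For a fixed $\varphi\in C_c^\infty(D(z,\varepsilon))$ with integral one, we obtain

$$\theta h^2\gamma=(u-\omega,\varphi)=(y(u)-y(\omega),\mathcal L\varphi)\le c\|y(u)-y(\omega)\|_r.$$

This proves Theorem 2.3(i).

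The dimension matters here. On a uniformly divided interval, a single cell in the middle third creates a state of size $h$. The same two cases, with $u\equiv\theta h$, show that no order above one is possible there uniformly in $u$.

**Example 2.** Now let $u\in U_{ad}$ be fixed, for instance $u=\bar u$. Let $Q_h$ be the $L^2$-projection onto $U_h$. By (M), every cell contains the support of a smooth function $\beta_T$ with

$$0\le\beta_T\le1,\qquad\int_T\beta_T\,dx\ge c|T|,\qquad|\mathcal L\beta_T|\le ch^{-2}.$$

For $\omega\in B_h$, put $v=\omega-Q_hu$ and $\varphi=\sum_Tv|_T\,\beta_T$. Then

$$\begin{aligned}c\|v\|_2^2\le(v,\varphi)&=(y(\omega)-y(u),\mathcal L\varphi)+(u-Q_hu,\varphi)\\&\le\big(ch^{-2}\|y(\omega)-y(u)\|_2+\|u-Q_hu\|_2\big)\|v\|_2.\end{aligned}$$

Consequently,

$$\|\min\{u-a,b-u\}\|_2\le\|\omega-u\|_2\le ch^{-2}\|y(\omega)-y(u)\|_2+c\|u-Q_hu\|_2.$$

The last term tends to zero as $h\to0$, which proves Theorem 2.3(ii). Thus the best order in $L^2$ is exactly two for each admissible control that is not already two-valued.

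Our results concern orders of convergence. The reserves in Lemma 3.3 are large, the constants have not been optimized, and the procedure has not been tested numerically.

## References

[1] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., 3 (1981), pp. 1–8.

[2] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, 2008.

[3] R. R. Coifman and G. Weiss, *Extensions of Hardy spaces and their use in analysis*, Bull. Amer. Math. Soc., 83 (1977), pp. 569–645.

[4] I. Daubechies and R. DeVore, *Approximating a bandlimited function using very coarsely quantized data: a family of stable sigma-delta modulators of arbitrary order*, Ann. of Math., 158 (2003), pp. 679–710.

[5] J. Droniou, N. Nataraj, and D. Shylaja, *The gradient discretisation method for optimal control problems, with super-convergence for non-conforming finite elements and mixed-hybrid mimetic finite differences*, arXiv:1608.01726.

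[6] R. W. Floyd and L. Steinberg, *An adaptive algorithm for spatial greyscale*, Proc. Soc. Inf. Display, 17 (1976), pp. 75–77.

[7] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[8] F. M. Hante and S. Sager, *Relaxation methods for mixed-integer optimal control of partial differential equations*, Comput. Optim. Appl., 55 (2013), pp. 197–225.

[9] M. Hinze, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[10] P. W. Jones, *Extension theorems for BMO*, Indiana Univ. Math. J., 29 (1980), pp. 41–66.

[11] C. Kirches, P. Manns, and S. Ulbrich, *Compactness and convergence rates in the combinatorial integral approximation decomposition*, Math. Program., 188 (2021), pp. 569–598.

[12] M. T. Köhler, L. Kröger, and C. Kirches, *Randomized roundings for a mixed-integer elliptic control system*, Proc. American Control Conference, 2025, pp. 711–716.

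[13] F. Krahmer and A. Veselovska, *Enhanced digital halftoning via weighted sigma-delta modulation*, SIAM J. Imaging Sci., 16 (2023).

[14] K. Krumbiegel and J. Pfefferer, *Superconvergence for Neumann boundary control problems governed by semilinear elliptic equations*, arXiv:1311.6282.

[15] L. Lovász, J. Spencer, and K. Vesztergombi, *Discrepancy of set-systems and matrices*, European J. Combin., 7 (1986), pp. 151–160.

[16] Yu. Lyubarskii and E. Malinnikova, *On approximation of subharmonic functions*, J. Anal. Math., 83 (2001), pp. 121–149.

[17] P. Manns and C. Kirches, *Multidimensional sum-up rounding for elliptic control systems*, SIAM J. Numer. Anal., 58 (2020), pp. 3427–3447.

[18] C. Meyer and A. Rösch, *Superconvergence properties of optimal control problems*, SIAM J. Control Optim., 43 (2004), pp. 970–985.

[19] S. Sager, H. G. Bock, and M. Diehl, *The integer approximation error in mixed-integer optimal control*, Math. Program., 133 (2012), pp. 1–23.

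[20] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
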